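\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Sparse Generalized Canonical Correlation Analysis by Exact Fitting: A Sharp Transition from Benign Overfitting to Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When every view has more features than samples, generalized canonical correlation analysis (GCCA) fits any latent representation exactly. The sparse GCCA of Cai, Lv, Huo, Huang and Yang selects the exact fit of least $\ell_1$ norm. We determine what this nonconvex program estimates when $m$ samples of $n\gg m$ features contain a few informative features and independent noise. For noise such as Gaussian or Rademacher, it asymptotically solves a population square-root lasso with penalty $\sqrt{2\log(n/m)/m}$. With two sufficiently sparse views, its test correlation is therefore optimal although its training correlation is one. With more views it estimates a geometric median of the views, which can be orthogonal to the intended MAX-VAR solution. This behavior is not universal. For one component we find a sharp threshold, governed by the optimal sub-Gaussian constant of the noise, beyond which the solution collapses onto a vanishing fraction of the samples. Finally, we give a modified exact-fit program that is consistent for MAX-VAR GCCA under every sub-Gaussian noise law, for any fixed number of views and components.
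\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{eneralized} canonical correlation analysis (GCCA) looks for a latent signal common to several sets of variables, or views, recorded on the same subjects \cite{hotelling,kettenring}. When each view has more features than there are samples, the sample problem says nothing about that signal. Every candidate is reproduced exactly by every view, and all sample canonical correlations equal one.

One remedy gives up the exact fit and penalizes or thresholds the weights. Its statistical theory is well developed for two views \cite{gmz} and for several \cite{gaoma}. A second remedy keeps the exact fit and looks for a sparse solution among the exact ones. Chu et al.\ \cite{chu} did this for two views within a subset of the solutions. Cai et al.\ \cite{cai} treated any number of views and minimized the $\ell_1$ norm over the weights and the latent representation together, which gives a program with no tuning parameter. Their analysis concerns the limit points of an iteration. It leaves open the question that motivates the method: do the solutions find the latent relations? Their cross-language experiment, with training correlation $0.997$ and test correlation $0.024$, shows that this cannot be taken for granted.

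The closest theory is that of benign overfitting in regression \cite{bllt,kzss}. Wang, Donhauser and Yang \cite{wdy} proved that minimum $\ell_1$ interpolation is consistent for isotropic Gaussian features. Barzilai and Shamir \cite{bs} treated $\ell_p$ norms with $p>1$ for sub-Gaussian features, and showed that $p=1$ can fail in exponentially large dimension. In these works the target is given and the problem is convex. In GCCA the optimizer chooses its own target and can exploit chance agreement among the noise features of different views. Gaussian comparison inequalities, recently extended to nonconvex matrix problems \cite{bosch}, address such adaptivity for Gaussian data, but the answer here turns out to depend on more than the covariance.

To our knowledge, this is the first statistical analysis of the program of \cite{cai}. The contributions are the following.
\begin{itemize}
\item We find the $\ell_1$ price of an exact fit, with the sharp constant, for every sub-Gaussian noise law (Theorem \ref{t1}). The lower bound holds simultaneously for all feasible points of bounded normalized cost, all views and all components.
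\item We identify the population problem that the program solves. For one component we locate the exact threshold between benign overfitting and collapse (Theorem \ref{t2}).
\item We modify the program so that it consistently estimates the MAX-VAR solution while still fitting exactly (Theorem \ref{t3}).
\item For two views we compute the phase diagram in sample size, correlation and noise law. For three views we show that the original program can be inconsistent even for Gaussian data.
\end{itemize}

Section \ref{s2} reviews GCCA and its sparse formulation. Section \ref{s3} states the model and the main theorems. Section \ref{s4} works out explicit thresholds, and Section \ref{s5} concludes. All proofs are in the appendix.

\section{Brief review of GCCA and sparse GCCA}\label{s2}
\subsection{Generalized canonical correlation analysis}
Let $x_j\in\R^{n_j}$, $j=1,\dots,J$, be centered random vectors, where $J\ge2$. We work in the space $L^2$ of a probability space carrying these vectors and an infinite sequence of independent standard Gaussians. Its norm is $\|f\|=(\E f^2)^{1/2}$. Let $H_j=\{w^Tx_j:w\in\R^{n_j}\}$, and let $\Pi_j$ be the orthogonal projection onto $H_j$.

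A weight matrix $W_j\in\R^{n_j\times\ell}$ with columns $w_{jk}$ defines the variates $f_{jk}=w_{jk}^Tx_j$. When the weights depend on training data, $f_{jk}$ and its norm refer to a fresh observation, with the weights held fixed. Population MAX-VAR GCCA \cite{kettenring} is
\begin{equation}\label{maxvar}
\min_{g,W}\ \sum_{j=1}^J\sum_{k=1}^\ell\|g_k-f_{jk}\|^2\qquad\text{s.t.}\quad g_1,\dots,g_\ell\ \text{orthonormal in }L^2 .
\end{equation}
Its value is $\sum_{k\le\ell}(J-\lambda_k)$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $M=\sum_j\Pi_j$. It is solved by leading eigenvectors $g_k$ of $M$ and $f_{jk}=\Pi_jg_k$.

\subsection{Sparse GCCA by exact fitting}
Let $X_j\in\R^{n_j\times m}$ contain $m$ independent observations, which are not recentered. If $X_j=P_j\Sigma_jQ_j^T$ is a reduced SVD, the program of \cite{cai} minimizes $\|W\|_1=\sum_{j,k}\|w_{jk}\|_1$ subject to $P_j^TW_j=\Sigma_j^{-1}Q_j^TZ$ and $Z^TZ=I_\ell$. In the model below each $X_j$ has rank $m$ with probability tending to one (Lemma \ref{hull}). After rescaling by $\sqrt m$, the program is then
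\begin{equation}\label{P}
\OPT=\min_{W,Z}\ \|W\|_1\qquad\text{s.t.}\quad X_j^TW_j=Z\ \ (j=1,\dots,J),\qquad Z^TZ=mI_\ell .
\end{equation}
We write $z_k$ for the columns of $Z$.

\section{Sparse GCCA: Limit and Phase Transition}\label{s3}
\subsection{Model}
We fix $J$ and $\ell$ and let $m\to\infty$. Put
\[
n=\sum_jn_j,\qquad h=\log(n/m),\qquad \kappa=\sqrt{2h/m}.
\]
Each feature is either \emph{informative} or \emph{noise}, and the program does not know which. We assume the following throughout.
\begin{itemize}
\item[(A1)] $h\to\infty$, $h\le\sqrt m$, and $\log(n_j/m)/h\to1$ for every $j$.
\item[(A2)] The vector $y$ of all informative features has dimension $s=o(m)$. For a constant $K$ and all $a$, it satisfies $\E\exp(a^Ty)\le\exp(K\|a^Ty\|^2)$.
\item[(A3)] The noise features are independent of $y$ and of each other. They are copies of a fixed variable $\xi$ with mean zero and variance one.
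\end{itemize}
The law of $y$ may depend on $m$, and its covariance within and across views is arbitrary. The noise law enters the results through its optimal sub-Gaussian constant $\sigma$, defined by
\[
\sigma^2=\sup_{t\ne0}\frac{2\log\E e^{t\xi}}{t^2}\in[1,\infty].
\]
Gaussian, Rademacher and uniform noise have $\sigma=1$. Rare binary features have large $\sigma$, and Laplace noise has $\sigma=\infty$. The abbreviation w.h.p.\ means with probability tending to one.

\subsection{The price of an exact fit}
Let $a_{jk}$ be the informative part of $w_{jk}$. For $g=(g_1,\dots,g_\ell)^T$ with $\E gg^T\preceq I_\ell$, define
\begin{equation}\label{price}
c_{jk}(g,W)=\kappa\|a_{jk}\|_1+\sqrt{\|g_k-f_{jk}\|^2+\frac{1-\|g_k\|^2}{\sigma^2}},\qquad L(g,W)=\sum_{j,k}c_{jk}(g,W).
\end{equation}

\begin{theorem}\label{t1}
Let $\sigma<\infty$, and fix $R,\varepsilon>0$.

(a) W.h.p., every feasible point $(W,Z)$ of (\ref{P}) with $\kappa\|W\|_1\le R$ admits a set $T$ of at most $m^{7/8}$ samples and variables $g_1,\dots,g_\ell\in L^2$ such that, for all $j,k,k'$,
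\[
\E g_kg_{k'}=\frac1m\sum_{r\notin T}Z_{rk}Z_{rk'},\qquad c_{jk}(g,W)\le\kappa\|w_{jk}\|_1+\varepsilon .
\]

(b) Let $0\le\ell'\le\ell$, and let $(g,W)$ be deterministic with $L(g,W)\le R$. Suppose that $g_1,\dots,g_{\ell'}$ are orthonormal and that $g_k=0$, $w_{jk}=0$ for $k>\ell'$. Then w.h.p.\ there is a feasible point $(W',Z)$ with $\kappa\|w'_{jk}\|_1\le c_{jk}(g,W)+\varepsilon$ for all $j,k$. If $\ell'=\ell$, it can be chosen with $\max_{r,k}|Z_{rk}|\le\log m$.
\end{theorem}

{\bf Remark:} The theorem splits $Z$ into two parts. One part behaves like a sample of $g$, and each view pays its \emph{test} residual to fit it. The other part sits on a few samples and is fitted at the discount $1/\sigma$. Part (a) does not require optimality. For a feasible point found by any algorithm, with $\kappa\|W\|_1\le R$, it certifies that $\|f_{jk}-f_{j'k}\|\le\kappa(\|w_{jk}\|_1+\|w_{j'k}\|_1)+2\varepsilon$.

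\subsection{Benign overfitting and collapse}
For orthonormal $g$, minimizing (\ref{price}) is a population version of the square-root lasso \cite{bcw} with a free response:
\begin{equation}\label{phi}
\Phi=\inf_{g\ \mathrm{orthonormal},\ W}\ \sum_{j,k}\big(\|g_k-f_{jk}\|+\kappa\|a_{jk}\|_1\big).
\end{equation}
Without the penalty it becomes
\begin{equation}\label{median}
D_\ell=\inf_{g\ \mathrm{orthonormal}}\ \sum_{j,k}\dist(g_k,H_j).
\end{equation}
For $\ell=1$ this is the flag median \cite{flag} of the subspaces $H_j$. MAX-VAR uses the squared distances and is the corresponding mean.

A \emph{near-minimizer} is a feasible point with $\kappa\|\hat W\|_1\le\kappa\OPT+o_P(1)$. We call it \emph{benign} if it asymptotically solves (\ref{phi}), that is, if $L(\hat g,\hat W)=\Phi+o_P(1)$ for some orthonormal $\hat g$. We say that it \emph{collapses} if all its variates satisfy $\|\hat f_{jk}\|=o_P(1)$ and some set $T$ of $o_P(m)$ samples has $m^{-1}\sum_{r\notin T}\sum_k\hat Z_{rk}^2=o_P(1)$.

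\begin{theorem}\label{t2}
(a) If $\sigma^2<J/(J-1)$, then for every $\ell$ we have $\kappa\OPT=\Phi+o_P(1)$, and every near-minimizer is benign.

(b) If $\ell=1$ and $\sigma<\infty$, then
\[
\kappa\OPT=\min\{\Phi,\ J/\sigma\}+o_P(1).
\]
Every near-minimizer is benign if $\limsup\Phi<J/\sigma$, and collapses if $\liminf\Phi>J/\sigma$.

(c) Let $\sigma=\infty$. Suppose that $nm\,\Prob(|\xi|>1/\kappa)\to0$ and $\liminf D_1>0$. Then for every $\ell$ we have $\kappa\OPT=o_P(1)$, and every near-minimizer collapses.
\end{theorem}

The tail condition in (c) holds, for example, when $n$ is polynomial in $m$ and $\xi$ has all moments. The condition on $D_1$ only excludes views that share a variate perfectly in the limit.

{\bf Remark:} In regression it is known that the noise features can act as a Euclidean penalty on the residual \cite{kzss,wdy,bs}. Collapse is caused by the freedom to choose the target. A related competition between delocalized and localized vectors, also tied to the sub-Gaussian constant, appears in the large deviations of extreme eigenvalues \cite{gh,agh}. Here it decides the typical behavior of an estimator.

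\subsection{A consistent modification}
Consider the additional sparsity assumption
\begin{itemize}
\item[(A4)] $s\log(n/m)=o(m)$, and the covariance matrix of each view has eigenvalues bounded away from zero.
\end{itemize}
It gives $\kappa\|a_{jk}\|_1\le o(1)\|f_{jk}\|$, and hence $\Phi=D_\ell+o(1)$. Two obstacles to estimating (\ref{maxvar}) remain: the distances are not squared, and $Z$ may collapse. We remove both by solving
\begin{equation}\label{P2}
\OPT_2=\min_{W,Z}\ \sum_{j,k}\|w_{jk}\|_1^2\qquad\text{s.t.}\quad X_j^TW_j=Z,\quad Z^TZ=mI_\ell,\quad\max_{r,k}|Z_{rk}|\le\log m .
\end{equation}

\begin{theorem}\label{t3}
Assume (A4) and $\sigma<\infty$. Then $\kappa^2\OPT_2=\sum_{k\le\ell}(J-\lambda_k)+o_P(1)$. For every feasible point within $o_P(\kappa^{-2})$ of the minimum, there is an orthonormal $\hat g$ with
\[
\sum_{j,k}\|\hat g_k-\hat f_{jk}\|^2=\sum_{k\le\ell}(J-\lambda_k)+o_P(1).
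\]
If also $\liminf(\lambda_\ell-\lambda_{\ell+1})>0$, then $\|\hat f_{jk}-\Pi_jg_k^*\|=o_P(1)$ for some orthonormal basis $g^*$ of the leading $\ell$-dimensional eigenspace of $M$. If the entry bound is removed from (\ref{P2}), the normalized value becomes $\sum_{k\le\ell}\min\{J-\lambda_k,\,J/\sigma^2\}+o_P(1)$.
\end{theorem}

\section{Explicit thresholds}\label{s4}
In this section $\ell=1$, $\sigma<\infty$, and $\hat f_j$ are the variates of any near-minimizer of (\ref{P}). Limits are in probability.

\subsection{Two views}
\begin{corollary}\label{c1}
Let $J=2$, assume (A4), and let the leading population canonical correlation be a fixed $\rho\in(0,1]$. Then $\kappa\OPT\to\min\{\sqrt{1-\rho^2},\,2/\sigma\}$. If $\rho^2>1-4/\sigma^2$, then $\corr(\hat f_1,\hat f_2)\to\rho$. If $\rho^2<1-4/\sigma^2$, the solution collapses.
\end{corollary}

Thus for $\sigma\le2$ the test correlation is asymptotically optimal at every signal strength, and $1-(\kappa\OPT)^2$ estimates $\rho^2$ without held-out data. For standardized Bernoulli($p$) noise, $\sigma^2=(1-2p)/\{2p(1-p)\log((1-p)/p)\}$ \cite{bm}. At $p=0.01$ the threshold is $\rho\approx0.79$. Rare words in a bag-of-words representation are features of this kind, although we do not claim that collapse caused the cross-language result in \cite{cai}.

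The next result drops (A4) and gives the exact sample size.

\begin{corollary}\label{c2}
Let the informative parts $y_1,y_2\in\R^{s_0}$ of two views have identity covariance and cross-covariance $\rho\one\one^T/s_0$, with $\rho\in(0,1]$ fixed. The canonical variates are $U_j=\one^Ty_j/\sqrt{s_0}$. Suppose that $\sqrt{2s_0\log(n/m)/m}\to t\in[0,1)$, and put
\[
F=(1+\rho)t+\sqrt{(1-t^2)(1-\rho^2)} .
\]
Then $\kappa\OPT\to\min\{F,\,1,\,2/\sigma\}$. If $F<\min\{1,2/\sigma\}$, then $|\corr(\hat f_j,U_j)|\to1$ for $j=1,2$. If $F>\min\{1,2/\sigma\}$, then $\E\hat f_jU_j\to0$ for $j=1,2$.
\end{corollary}

The three terms are the prices of three targets: the signal, a noise feature of one view, and a few samples. For $\rho=1$ and $\sigma\le2$, the transition is at $m=8s_0\log(n/m)$.

\subsection{Three views}
\begin{corollary}\label{c3}
Let all features be jointly Gaussian. Let the informative parts of three views be $(U,V_1)$, $(U,V_2)$ and $V_3$. These variables have unit variance, and the $V_j$ have pairwise correlation $2/3$ and are independent of $U$. Then, up to a common sign, $(\hat f_1,\hat f_2,\hat f_3)\to(U,U,0)$ in $L^2$. The MAX-VAR variates are multiples of $V_1,V_2,V_3$ and are orthogonal to this limit.
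\end{corollary}

Program (\ref{P}) prefers exact agreement between two views to good agreement among all three. By Theorem \ref{t3}, program (\ref{P2}) recovers the MAX-VAR variates in this example.

\section{Conclusion}\label{s5}
Minimum $\ell_1$ exact fitting can recover shared structure even though the training correlation carries no information. Its target is a penalized median of the views. Whether it reaches that target depends on the optimal sub-Gaussian constant of the noise. Squaring the column norms and bounding the entries of $Z$ makes it consistent for MAX-VAR GCCA.

The results are asymptotic, assume independent noise features, and concern near-global minimizers. We do not show that a particular algorithm finds one. For $\ell\ge2$ and $J/(J-1)\le\sigma^2<\infty$, Theorem \ref{t1} bounds the value of (\ref{P}) on both sides, but we have not shown that the bounds meet.

\section*{Appendix}
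We first quote two results and fix notation. Four lemmas follow, and then the proofs of the theorems and corollaries.

\begin{lemma}[\cite{vershynin}, Theorem 4.6.1]\label{cov}
Let $A\in\R^{m\times d}$ have independent, centered, isotropic rows of sub-Gaussian norm at most $K$. With probability at least $1-2e^{-t^2}$ we have $\|A^TA/m-I\|_{\rm op}\le K^2\max\{\delta,\delta^2\}$, where $\delta=C(\sqrt d+t)/\sqrt m$ and $C$ is absolute.
\end{lemma}

\begin{lemma}[$\varepsilon$-net theorem, \cite{behw}]\label{net}
Draw $n'\ge\max\{m+1,8/p\}$ independent points from a law on $\R^m$. With probability at least $1-2(2en'/(m+1))^{m+1}2^{-pn'/2}$, every open halfspace of probability greater than $p$ contains one of the points.
\end{lemma}

Stack the views into $x\in\R^n$ and $X\in\R^{n\times m}$, regard each $w_{jk}$ as a vector in $\R^n$, and write $x(w)=w^Tx$. The row of $X$ for noise feature $i$ is $\xi_i\in\R^m$. Put $\langle u,v\rangle_m=u^Tv/m$, with norm $\|\cdot\|_m$. Constants $C$ depend only on $K,\sigma,J,\ell,R$.

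Call a set $T$ of samples \emph{small} if $|T|\le m^{7/8}$. There are $e^{o(m)}$ small sets. Given $T$, write $u=u^\circ+u^\bullet$, where $u^\circ$ vanishes on $T$ and $u^\bullet$ vanishes off $T$. Define the mutually dual norms
\[
\|u\|_T^2=\|u^\circ\|_m^2+\sigma^{-2}\|u^\bullet\|_m^2,\qquad\|u\|_{T*}^2=\|u^\circ\|_m^2+\sigma^2\|u^\bullet\|_m^2 .
\]
If $\sigma<\infty$, then $\Psi(t)=\log\E e^{t\xi}$ is at most $\sigma^2t^2/2$ everywhere and equals $t^2/2+O(|t|^3)$ near zero. Therefore
\begin{equation}\label{mgf}
\log\E\exp(u^T\xi_i)\le(1+o(1))\,m\|u\|_{T*}^2/2\qquad\text{uniformly when }\|u^\circ\|_\infty=O(m^{-1/20}).
\end{equation}
Note that $\kappa m^{1/5}=O(m^{-1/20})$ by (A1).

Call $w$ \emph{$\alpha$-sparse} if it has at most $\alpha\kappa^{-2}$ nonzero noise coordinates. For fixed $\alpha>0$, the number of sets of at most $\alpha\kappa^{-2}$ features is at most
\begin{equation}\label{count}
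(en\kappa^2/\alpha)^{\alpha\kappa^{-2}}=\exp\{(\alpha/2+o(1))m\}.
\end{equation}

\subsection*{A. Three uniform estimates}
In this part $\sigma<\infty$.

\begin{lemma}\label{rip}
There is $C_0\ge1$ such that for each fixed $\alpha\in(0,1]$, w.h.p., all $\alpha$-sparse $w$ and all small $T$ satisfy
\begin{equation}\label{rip1}
\big|\,\|(X^Tw)^\circ\|_m^2-\|x(w)\|^2\big|\le C_0\sqrt\alpha\,\|x(w)\|^2,\qquad\|(X^Tw)^\bullet\|_m^2\le2C_0\sqrt\alpha\,\|x(w)\|^2 .
\end{equation}
Moreover, w.h.p., every $e$ supported on the noise features satisfies
\begin{equation}\label{shell}
\|X^Te\|_m+\|e\|_2\le C(\|e\|_\infty/\kappa+\kappa\|e\|_1),
\end{equation}
and every $w$ with $\kappa\|w\|_1\le R$ and $\|X^Tw\|_m=1$ satisfies $\|x(w)\|\le C$.
\end{lemma}

\begin{IEEEproof}
Fix a noise support and $T$. The variables $x(w)$ form a space of dimension $o(m)$ on which the sub-Gaussian norm is at most $C\|\cdot\|$. Apply Lemma \ref{cov} to an orthonormal basis and the samples outside $T$, with $t^2=\alpha m$. A union bound using (\ref{count}) gives the first inequality in (\ref{rip1}). Comparing it with the case $T=\emptyset$ gives the second.

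Split $e$, in decreasing order of magnitude, into groups of $N_0=\lfloor\kappa^{-2}\rfloor$ coordinates. The Euclidean norms of the groups sum to at most $\sqrt{N_0}\|e\|_\infty+\|e\|_1/\sqrt{N_0}$. Now (\ref{rip1}) with $\alpha=1$ gives (\ref{shell}).

Finally put $\alpha_0=(2C_0)^{-2}$, and let $e$ collect the noise entries of $w$ of magnitude at most $R\kappa/\alpha_0$. Then $w-e$ is $\alpha_0$-sparse, so $\|x(w)\|\le2\|X^T(w-e)\|_m+\|e\|_2\le C$.
\end{IEEEproof}

\begin{lemma}\label{flat}
Fix $\varepsilon\in(0,1/2)$. W.h.p.,
\[
\|X^Te\|_T\le\kappa\|e\|_1+C\sqrt\varepsilon
\]
for every $e$ supported on the noise features with $\|e\|_\infty\le\varepsilon\kappa$ and $\kappa\|e\|_1\le R$, and every small $T$ with $\|(X^Te)^\circ\|_\infty\le m^{1/8}$.
\end{lemma}

\begin{IEEEproof}
For each small $T$, the set $\mathcal U_T=\{u:\|u\|_{T*}\le1,\ \|u^\circ\|_\infty\le m^{1/5}\}$ contains an $\varepsilon$-net for $\|\cdot\|_{T*}$ with at most $(3/\varepsilon)^m$ points. For a net point $u$ put $\zeta_i=\kappa u^T\xi_i$. By (\ref{mgf}), $\E e^{\pm\zeta_i}\le e^{(1+o(1))h}$. Hence, for large $m$,
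\[
\E\exp\big\{(|\zeta_i|-2(1+\varepsilon)h)_+\big\}\le1+e^{-h}=1+m/n .
\]
By independence, the sum $\sum_i(|\zeta_i|-2(1+\varepsilon)h)_+$ has exponential moment at most $e^m$. W.h.p.\ it is therefore at most $m\log(30/\varepsilon)$ for all $T$ and all net points. On that event, since $2h=\kappa^2m$,
\[
\langle u,X^Te\rangle_m=\frac1{\kappa m}\sum_ie_i\zeta_i\le(1+\varepsilon)\kappa\|e\|_1+\varepsilon\log(30/\varepsilon).
\]
We may assume $\|X^Te\|_T\ge\varepsilon$. Then the norming vector $((X^Te)^\circ+\sigma^{-2}(X^Te)^\bullet)/\|X^Te\|_T$ lies in $\mathcal U_T$ for large $m$. At its nearest net point the left side is at least $(1-\varepsilon)\|X^Te\|_T$, and the claim follows.
\end{IEEEproof}

The next lemma is the main step. It limits how far adaptively chosen groups of noise features can align with one another.

Fix $\alpha\in(0,1]$, $\beta\in(0,\alpha_0]$ and an integer $B$, and put $N=\lfloor\beta\kappa^{-2}\rfloor$. A \emph{configuration} consists of a small set $T$ and an ordered list of disjoint sets $S_0,S_1,\dots,S_k$ of noise features, with $k\le B$, $|S_0|\le\alpha\kappa^{-2}$ and $|S_t|=N$ for $t\ge1$. For $t\ge1$ put
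\[
v_t=N^{-1/2}\sum_{i\in S_t}\xi_i .
\]
Let $\mathcal V_t$ be spanned by the vectors supported on $T$, the informative rows, the rows in $S_0$, and $v_1,\dots,v_{t-1}$. With $\theta_t=m^{1/8}(\log m)^t$, let $\delta_t$ be the Euclidean projection of $v_t^\circ$ onto the symmetric convex set
\[
\mathcal C_t=\{u\in\mathcal V_t:\ u^\bullet=0,\ \|u\|_\infty\le\theta_t\}.
\]
Define
\[
\eta_t=v_t^\circ-\delta_t,\qquad\Delta_t=\|v_t-\eta_t\|_T^2=\|\delta_t\|_m^2+\sigma^{-2}\|v_t^\bullet\|_m^2 .
\]
This is a Gram--Schmidt procedure whose corrections off $T$ are forced to be delocalized.

\begin{lemma}\label{blocks}
W.h.p., every configuration satisfies
\begin{equation}\label{budget}
\sum_{t=1}^k\Delta_t\le2\alpha+k\beta
\end{equation}
and
\begin{equation}\label{orth}
|\langle\eta_t,u\rangle_m|\le2/\log m\qquad\text{whenever }u\in\mathcal V_t,\ u^\bullet=0,\ \|u\|_\infty\le2\theta_{t-1}.
\end{equation}
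\end{lemma}

\begin{IEEEproof}
By Lemma \ref{rip}, w.h.p.\ $\|v_t\|_m\le2$ in all configurations. The projection satisfies $\langle\eta_t,u\rangle_m\le\langle\eta_t,\delta_t\rangle_m$ for $u\in\mathcal C_t$. In particular
\[
0\le\langle\eta_t,\delta_t\rangle_m\le\|\eta_t+\delta_t\|_m^2/4\le1,
\]
and neither $\delta_t$ nor $\eta_t$ is longer than $v_t^\circ$. For $u$ as in (\ref{orth}) we have $\pm\frac12(\log m)u\in\mathcal C_t$, which proves (\ref{orth}).

Fix a configuration. When $\|v_t\|_m\le2$, the vector $u=\delta_t+\sigma^{-2}v_t^\bullet$ belongs to
\[
\{u\in\mathcal V_t:\ \|u\|_m\le2,\ \|u^\circ\|_\infty\le m^{1/5}\}
\]
and satisfies $2\langle u,v_t\rangle_m-\|u\|_{T*}^2=\Delta_t+2\langle\eta_t,\delta_t\rangle_m\ge\Delta_t$.

Condition on the informative rows and the rows in $S_0,\dots,S_{t-1}$. This fixes the displayed set and $\Delta_1,\dots,\Delta_{t-1}$, and leaves the law of $v_t$ unchanged. The set has dimension at most $d=m^{7/8}+s+\alpha\kappa^{-2}+B=o(m)$. It therefore contains a $(d/m)$-net for $\|\cdot\|_m$ with at most $(6m/d)^d=e^{o(m)}$ points. On $\{\|v_t\|_m\le2\}$,
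\[
\Delta_t\le\max_{u\text{ in the net}}\big(2\langle u,v_t\rangle_m-\|u\|_{T*}^2\big)+o(1).
\]
For each net point, (\ref{mgf}) applied to $u/\sqrt N$ gives $\E\exp(u^Tv_t-m\|u\|_{T*}^2/2)\le e^{o(m)}$. So the conditional expectation of $e^{m\Delta_t/2}\one\{\|v_t\|_m\le2\}$ is at most $e^{o(m)}$, uniformly.

Iterate over $t$ and apply Markov's inequality. The probability that (\ref{budget}) fails while all $\|v_t\|_m\le2$ is at most $\exp\{-(2\alpha+k\beta)m/2+o(m)\}$. By (\ref{count}), there are at most $\exp\{(\alpha+k\beta)m/2+o(m)\}$ configurations of length $k$. A union bound finishes the proof.
\end{IEEEproof}

\subsection*{B. Fitting a given vector with noise}
The next argument follows the known link between random convex hulls, halfspace depth and exponential tilting \cite{dfm,gkkmr,hlo}. We use one elementary fact. Let $\zeta_r$ be independent and centered with $\E|\zeta_r|\ge c\|\zeta_r\|>0$, and let $S=\sum_ru_r\zeta_r$ with $u\ne0$. Symmetrization and the inequalities of Jensen, Khintchine and Cauchy--Schwarz give
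\begin{equation}\label{l1l2}
\E|S|\ge c\|S\|/3,\qquad\Prob(S>0)\ge\frac{(\E|S|/2)^2}{\|S\|^2}\ge c^2/36 .
\end{equation}

\begin{lemma}\label{hull}
Fix a set of $n'$ noise features with $\log(n'/m)=(1+o(1))h$. Say that $z\in\R^m$ \emph{costs at most $b$} if $z=X^Tw$ for some $w$ supported on this set with $\kappa\|w\|_1\le b$.

(i) Let $\sigma<\infty$, fix $\varepsilon\in(0,1)$, and let $\varepsilon\le b\le1/\varepsilon$. Each deterministic $z$ with $\|z\|_m\le b-\varepsilon$ and $\|z\|_\infty\le\log m$ costs at most $b$ w.h.p. The probability bound is uniform in $z$ and $b$.

(ii) Let $\sigma\le\infty$ and fix $b>1/\sigma$. There is an integer $k_m=O(h)$ such that, for each given $T$ with $|T|=k_m$, the vector $\sqrt{m/k_m}\,\one_T$ costs at most $b$ w.h.p.

(iii) W.h.p.\ the $n'$ rows span $\R^m$.
\end{lemma}

\begin{IEEEproof}
Let $\mu$ be the law of $\xi$. Suppose that $Q\ll\mu^{\otimes m}$ is a product law with mean $\delta\in\R^m$ such that, for a constant $c>0$,
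\begin{itemize}
\item its centered coordinates satisfy the hypothesis of (\ref{l1l2}), and
\item under $Q$, the variable $\Lambda=\log(dQ/d\mu^{\otimes m})$ has mean at most $(1-c)h$ and variance $O(h)$.
\end{itemize}
Every open halfspace with $\delta$ on its boundary has $Q$-probability at least $c^2/36$. Chebyshev's inequality gives $Q(\Lambda>(1-c/2)h)=o(1)$. Each such halfspace thus has $\mu^{\otimes m}$-probability greater than $p=(c^2/72)e^{-(1-c/2)h}$. For large $m$ we have $pn'\ge me^{ch/3}\gg mh$. By Lemma \ref{net}, w.h.p.\ every such halfspace contains a row. By separation, $\delta$ lies in the convex hull of the rows. The choice $Q=\mu^{\otimes m}$ proves (iii).

For (i), take $\delta=\kappa z/b$. Then $\|\delta\|_\infty=o(1)$ and $\|\delta\|_2^2\le2h(1-\varepsilon^2)^2$. Give coordinate $r$ the density $e^{t_r\xi-\Psi(t_r)}$ with respect to $\mu$, where $\Psi'(t_r)=\delta_r$, so that $t_r=(1+o(1))\delta_r$. These tilts vanish uniformly, so the first condition holds. The mean of $\Lambda$ is $(1+o(1))\|\delta\|_2^2/2$, and its variance is $\sum_rt_r^2\Psi''(t_r)=O(h)$. Hence $z=(b/\kappa)\delta$ costs at most $b$.

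For (ii), choose $1/b<\sigma'<\sigma$. By monotone convergence, there are $t\ne0$ and $A<\infty$ such that $\mu$ restricted to $[-A,A]$ is not a point mass and
\[
E_A:=\E\big[e^{t\xi}\one\{|\xi|\le A\}\big]>e^{\sigma'^2t^2/2}.
\]
Let $\nu$ have density $e^{t\xi}\one\{|\xi|\le A\}/E_A$ with respect to $\mu$, and let $a$ be its mean. Its relative entropy $I$ satisfies
\[
0\le I=ta-\log E_A<ta-\sigma'^2t^2/2\le a^2/(2\sigma'^2),
\]
so $a\ne0$. Put $k_m=\lceil2h/(ab)^2\rceil$, and let $Q$ have marginals $\nu$ on $T$ and $\mu$ elsewhere. Then $\Lambda$ has mean $k_mI\le(1+o(1))h/(\sigma'b)^2$ and variance $O(h)$. So $a\one_T$ is in the convex hull w.h.p., and $\sqrt{m/k_m}\,\one_T$ costs at most $\kappa\sqrt{m/k_m}/|a|\le b$.
\end{IEEEproof}

\subsection*{C. Proofs of the theorems}
\begin{IEEEproof}[Proof of Theorem \ref{t1}(a)]
It suffices to prove the bound with error $C\varepsilon^{1/4}$ for all small $\varepsilon$. Index the $q=J\ell$ pairs $(j,k)$ by $p$. Let $b_p\le R$ be $\kappa$ times the $\ell_1$ norm of the noise part of $w_p$. We work on the events of Lemmas \ref{rip}--\ref{blocks}. The parameters $\alpha,\beta,B$ chosen below do not depend on $(W,Z)$ or $m$. By Lemma \ref{rip}, $\|x(w_p)\|\le C$.

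\emph{Step 1: rounding.} The noise part of $w_p$ has Euclidean norm at most $C$. So at most $C\varepsilon^2\kappa^{-2}$ noise features $i$ have $\max_p|w_{p,i}|>\kappa/\varepsilon$. Put them in $S_0$. For each other noise feature, round the coordinates of $(w_{p,i}/\kappa)_p$ toward zero to multiples of $\varepsilon$, and call the result its type. There are at most $(3/\varepsilon^2)^q$ types.

Set $\beta=\varepsilon^2(\varepsilon^2/3)^q\le\varepsilon^4$, $N=\lfloor\beta\kappa^{-2}\rfloor$ and $\beta'=N\kappa^2=\beta+o(1)$. Cut the features of each nonzero type into blocks of size $N$, and put the leftovers in $S_0$. Then $|S_0|\le\alpha\kappa^{-2}$ with $\alpha=C\varepsilon^2$. Let $(\tau_{pt})_p$ be the type of block $S_t$, and let $w_p^0$ be the restriction of $w_p$ to $S_0$ and the informative features. We have
\[
w_p=w_p^0+\kappa\sum_{t\ge1}\tau_{pt}\one_{S_t}+e_p,\qquad|\tau_{pt}|\le1/\varepsilon,\qquad\|e_p\|_\infty\le\varepsilon\kappa .
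\]
Because we rounded toward zero,
\begin{equation}\label{split}
A_p+\kappa\|e_p\|_1\le b_p,\qquad\text{where }A_p=\beta'\sum_t|\tau_{pt}| .
\end{equation}
In particular there are at most $B=\lceil2qR/(\varepsilon\beta)\rceil$ blocks.

Let $T$ be the set of samples at which one of $X^Tw_p^0$, $v_t$, $X^Te_p$ exceeds $m^{1/8}$ in absolute value. By Lemma \ref{rip} these finitely many vectors have bounded $\|\cdot\|_m$. Hence $|T|=O(m^{3/4})$, and $T$ is small.

\emph{Step 2: a random order.} Each ordering $\pi$ of the blocks defines a configuration. We write $\eta_t$ and $\Delta_t$ for the quantities it assigns to block $S_t$. The bound (\ref{budget}) holds for every initial segment of every ordering. Given weights $\omega_t\in[0,1/\varepsilon]$, order the blocks by decreasing weight and sum by parts:
\[
\sum_t\omega_t(\Delta_t-\beta)\le2\alpha/\varepsilon .
\]
This applies to $\omega_t=\sum_p\phi_p|\tau_{pt}|$ for every probability vector $\phi$. By the minimax theorem for finite games, there is a random ordering such that, for all $p$ simultaneously,
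\begin{equation}\label{share}
\E_\pi\sum_t|\tau_{pt}|\Delta_t\le\beta\sum_t|\tau_{pt}|+2\alpha/\varepsilon\le A_p+C\varepsilon .
\end{equation}
This is the time-sharing device of multiuser information theory.

Define $u_p=(X^Tw_p^0)^\circ+\sqrt{\beta'}\sum_t\tau_{pt}\eta_t$, which vanishes on $T$. Then
\[
X^Tw_p-u_p=(X^Tw_p^0)^\bullet+\sqrt{\beta'}\sum_t\tau_{pt}(v_t-\eta_t)+X^Te_p .
\]
The first term has $\|\cdot\|_T$ at most $C\sqrt\varepsilon$, by (\ref{rip1}). By Cauchy--Schwarz, the second has squared norm at most $A_p\sum_t|\tau_{pt}|\Delta_t$. Lemma \ref{flat} bounds the third. With (\ref{split}) and (\ref{share}) we obtain
\begin{equation}\label{close}
\big(\E_\pi\|X^Tw_p-u_p\|_T^2\big)^{1/2}\le b_p+C\sqrt\varepsilon .
\end{equation}

\emph{Step 3: the Gram matrix of the $u_p$.} In every ordering, (\ref{orth}) applies to each $(X^Tw_p^0)^\circ$ and to the $\eta$ of every earlier block. So all cross terms in $\langle u_p,u_{p'}\rangle_m$ are $o(1)$. By (\ref{rip1}) and $\|v_t^\circ-\eta_t\|_m\le\sqrt{\Delta_t}$,
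\[
\big|\|\eta_t\|_m^2-1\big|\le C_0\sqrt\beta+4\sqrt{\Delta_t}.
\]
Using $|\tau_{p't}|\le1/\varepsilon$, Cauchy--Schwarz and (\ref{share}), we get
\[
\E_\pi\,\beta'\sum_t|\tau_{pt}\tau_{p't}|\,\big|\|\eta_t\|_m^2-1\big|\le\frac{C_0\sqrt\beta A_p+4\sqrt{\beta'A_p(A_p+C\varepsilon)}}{\varepsilon}\le C\varepsilon .
\]
Polarizing (\ref{rip1}) for the vectors $w_p^0$ now gives
\begin{align*}
\E_\pi\langle u_p,u_{p'}\rangle_m&=\E\,x(w_p^0)x(w_{p'}^0)+\beta'\sum_t\tau_{pt}\tau_{p't}+O(\varepsilon)\\
&=\E\,x(w_p-e_p)x(w_{p'}-e_{p'})+O(\varepsilon).
\end{align*}
The second line uses (A3) and the disjointness of the blocks. Since $\|x(e_p)\|^2\le\|e_p\|_\infty\|e_p\|_1\le\varepsilon R$, this equals $\E f_pf_{p'}+O(\sqrt\varepsilon)$.

\emph{Step 4: transfer to $L^2$.} Let $\mathcal H$ be the finite-dimensional Hilbert space of $\R^m$-valued functions of $\pi$, with inner product $\E_\pi\langle\cdot,\cdot\rangle_m$. It contains the $u_p$ and the constant functions $z_k^\circ$. Let $\Gamma_u$ and $\Gamma_f$ be the Gram matrices of the $u_p$ and the $f_p$.

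Write $(u_1,\dots,u_q)=\Omega\Gamma_u^{1/2}$ with $\Omega:\R^q\to\mathcal H$ an isometry, and put $(\tilde u_1,\dots,\tilde u_q)=\Omega\Gamma_f^{1/2}$. The standard inequality $\|\Gamma_u^{1/2}-\Gamma_f^{1/2}\|_{\rm op}\le\|\Gamma_u-\Gamma_f\|_{\rm op}^{1/2}$ and Step 3 give $\|\tilde u_p-u_p\|_{\mathcal H}\le C\varepsilon^{1/4}$.

The map $\tilde u_p\mapsto f_p$ preserves inner products. As $L^2$ has infinite dimension, it extends to a linear isometry $\mathcal H\to L^2$. Let $g_k$ be the image of $z_k^\circ$. Then $g$ has the required Gram matrix, and $1-\|g_k\|^2=\|z_k^\bullet\|_m^2$. For $p=(j,k)$ we have $X^Tw_p=z_k$, so (\ref{close}) yields
\[
\sqrt{\|g_k-f_{jk}\|^2+(1-\|g_k\|^2)/\sigma^2}\le b_p+C\varepsilon^{1/4}.
\]
Adding $\kappa\|a_{jk}\|_1$ to both sides completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t1}(b)]
Reserve $\ell$ noise features in each view. The noise parts of $f_{j1},\dots,f_{j\ell}$ span a space of dimension at most $\ell$. These $J$ spaces and the span of $y$ are mutually orthogonal. On the space generated by them and by $g$, choose a linear isometry that fixes $y$, sends the $j$th space into the span of the reserved features of view $j$, and sends the orthogonal remainder into the span of the auxiliary Gaussians. It preserves every $c_{jk}$.

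We may thus assume that $g_k$ and $f_{jk}$ involve only these variables. They are then uniformly sub-Gaussian, and the noise part of $w_{jk}$ has $\ell_1$ norm $O(1)=o(1/\kappa)$.

Draw $m$ independent copies of the auxiliary Gaussians, and let $G\in\R^{m\times\ell'}$ hold the resulting samples of $g_1,\dots,g_{\ell'}$. For $k>\ell'$ choose disjoint sets $T_k$ as in Lemma \ref{hull}(ii), with $b=1/\sigma+\varepsilon$, and put $z_k=\sqrt{m/|T_k|}\,\one_{T_k}$. Set the rows of $G$ in $\bigcup_kT_k$ to zero, and take $G(G^TG/m)^{-1/2}$ as the first $\ell'$ columns of $Z$.

The entries of $G$ and $X^Tw_{jk}$ are uniformly $O_P(\sqrt{\log m})$, and only $O(h)$ rows were changed. The law of large numbers gives $G^TG/m\to I$ in probability. So w.h.p.\ $Z$ is well defined and $Z^TZ=mI_\ell$. For $k\le\ell'$,
\[
\|z_k-X^Tw_{jk}\|_m=\|g_k-f_{jk}\|+o_P(1),
\]
and w.h.p.\ both $z_k$ and this residual have entries at most $\log m$ in absolute value.

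All these vectors are independent of the unreserved noise rows. Conditionally on them, apply Lemma \ref{hull} to the unreserved noise rows of each view. Part (i) fits the residuals, and part (ii) fits the columns $z_k$ with $k>\ell'$. Adding the resulting weights to $W$ gives $W'$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t2}]
Suppose first that $\sigma<\infty$. Theorem \ref{t1}(b), with $\ell'=\ell$ and $\ell'=0$, bounds $\OPT$ from above. Since $\Phi\le J\ell$, Theorem \ref{t1}(a) applies to any near-minimizer and provides $T$ and $g$ with
\begin{equation}\label{sandwich}
L(g,\hat W)\le\kappa\OPT+o_P(1)\le\min\{\Phi,J\ell/\sigma\}+o_P(1).
\end{equation}
Put $\Gamma=\E gg^T\preceq I$ and $\gamma_k=1-\|g_k\|^2$. If all $\gamma_k=o_P(1)$, we can add to $g$ orthogonal variables with Gram matrix $I-\Gamma$. This makes $g$ orthonormal and changes $L$ by $o_P(1)$. The near-minimizer is then benign, and $\kappa\OPT=\Phi+o_P(1)$.

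(a) Put $d_{jk}=\|g_k-\hat f_{jk}\|$ and fix a view $i$. In the span of its noise features, choose $\ell$ variables with Gram matrix $I-\Gamma$ that are orthogonal to all $g_k$ and $\hat f_{jk}$. Add the $k$th of them to both $g_k$ and $\hat f_{ik}$. The result is feasible for (\ref{phi}) and has the same informative weights. Its residuals are $d_{ik}$ in view $i$ and $(d_{jk}^2+\gamma_k)^{1/2}$ in the other views. Averaging over $i$ and using concavity,
\[
\Phi\le\sum_{j,k}\Big(\kappa\|\hat a_{jk}\|_1+\sqrt{d_{jk}^2+(1-1/J)\gamma_k}\Big).
\]
The $d_{jk}$ are bounded w.h.p., and $\sigma^{-2}>1-1/J$. Comparison with (\ref{sandwich}) forces $\gamma_k=o_P(1)$.

(b) Drop the index $k$. By Cauchy--Schwarz and $\|g\|\le1$,
\[
c_j(g,\hat W)\ge\|g\|\big(\kappa\|\hat a_j\|_1+\|g-\hat f_j\|\big)+\gamma/\sigma .
\]
By homogeneity, the parentheses sum over $j$ to at least $\|g\|\Phi$. Hence
\[
L(g,\hat W)\ge(1-\gamma)\Phi+\gamma J/\sigma .
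\]
Together with (\ref{sandwich}), this gives the value. If $\limsup\Phi<J/\sigma$, it also gives $\gamma=o_P(1)$. If $\liminf\Phi>J/\sigma$, it gives $m^{-1}\sum_{r\notin T}\hat Z_r^2=\|g\|^2=o_P(1)$. In that case (\ref{sandwich}) implies $\sum_j(\|\hat f_j\|^2+\sigma^{-2})^{1/2}\le J/\sigma+o_P(1)$, so $\|\hat f_j\|=o_P(1)$.

(c) Lemma \ref{hull}(ii), applied to $\ell$ disjoint sets with $b$ arbitrarily small, gives $\kappa\OPT=o_P(1)$. Choose a deterministic $\alpha_m\to0$ such that $\kappa\|\hat W\|_1\le\alpha_m^2$ w.h.p. Write $\hat w_{jk}=w_{jk}^0+e_{jk}$, where $e_{jk}$ collects the noise entries of magnitude at most $\alpha_m\kappa$. Then $w_{jk}^0$ is $\alpha_m$-sparse, and $\|x(e_{jk})\|^2\le\alpha_m^3$.

W.h.p.\ every noise entry equals its truncation $\bar\xi=\xi\one\{|\xi|\le1/\kappa\}$. We have $|\E\bar\xi|\le\kappa$, and so $\E e^{\pm\kappa\bar\xi}\le1+2\kappa^2$. For $u\in\{\pm1\}^m$, the variables $\zeta_i=\kappa u^T\bar\xi_i$ therefore satisfy $\E e^{\pm\zeta_i}\le e^{4h}$. As in Lemma \ref{flat}, $\sum_i(|\zeta_i|-6h)_+$ has exponential moment at most $e^m$. W.h.p.\ it is at most $2m$ for all $2^m$ vectors $u$. Consequently
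\begin{equation}\label{heavy}
\|X^Te_{jk}\|_1/m\le3\kappa\|e_{jk}\|_1+2\|e_{jk}\|_\infty/\kappa=o(1).
\end{equation}

Consider the sets $\{x:|w^Tx|>t\}$, where $t\ge0$ and $w$ is $2\alpha_m$-sparse. There are $e^{o(m)}$ supports, each giving a class of Vapnik--Chervonenkis dimension $o(m)$. So the growth function on $2m$ points is $e^{o(m)}$. By the Vapnik--Chervonenkis inequality \cite{vc}, empirical frequencies of these sets converge uniformly to their probabilities.

By (A2), (\ref{l1l2}) and independence, $\E|x(w)|\ge c\|x(w)\|$ for all $w$ and a constant $c>0$. The Paley--Zygmund inequality and uniform convergence then give, w.h.p., $\|X^Tw\|_1/m\ge c'\|x(w)\|$ for all $2\alpha_m$-sparse $w$.

Apply this to $w=w_{1k}^0-w_{jk}^0$, for which $X^Tw=X^T(e_{jk}-e_{1k})$. By (\ref{heavy}),
\[
D_1\|x(w_{1k}^0)\|\le\sum_j\|x(w_{1k}^0)-x(w_{jk}^0)\|=o_P(1).
\]
Hence all $\|\hat f_{jk}\|=o_P(1)$. By uniform convergence, Chebyshev's inequality and (\ref{heavy}), for each fixed $t>0$ only $o_P(m)$ entries of $\hat z_k=X^Tw_{1k}^0+X^Te_{1k}$ exceed $t$ in absolute value. Letting $t\to0$ slowly gives the required set $T$.
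\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t3}]
Apply Theorem \ref{t1}(b) to leading eigenvectors $g_k$ of $M$ and $f_{jk}=\Pi_jg_k$. By (A4) the informative weights cost $o(1)$. So (\ref{P2}) is feasible w.h.p., and $\kappa^2\OPT_2\le\sum_k(J-\lambda_k)+o_P(1)$.

Apply Theorem \ref{t1}(a) to a nearly optimal point. The entry bound gives $1-\|g_k\|^2\le m^{-1/8}\log^2m\to0$. Completing $g$ to an orthonormal $\hat g$ as before, we get
\[
\kappa^2\OPT_2+o_P(1)\ge\sum_{j,k}\|\hat g_k-\hat f_{jk}\|^2=\sum_k\E[\hat g_k(J-M)\hat g_k]+\sum_{j,k}\|\hat f_{jk}-\Pi_j\hat g_k\|^2 .
\]
Let $E$ be a leading $\ell$-dimensional eigenspace of $M$. Expansion in an eigenbasis shows that the first sum on the right is at least
\[
\sum_{k\le\ell}(J-\lambda_k)+(\lambda_\ell-\lambda_{\ell+1})\sum_k\dist(\hat g_k,E)^2 .
\]
This proves the first two assertions. Under the gap condition, project $\hat g$ onto $E$ and orthonormalize to obtain $g^*$.

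Now remove the entry bound. For any $g$ with $\E gg^T\preceq I$, the operator $\sum_kg_k\otimes g_k$ has rank at most $\ell$ and eigenvalues in $[0,1]$. Therefore
\[
\sum_{j,k}c_{jk}(g,W)^2\ge\frac{J\ell}{\sigma^2}+\sum_k\E\big[g_k(J-J/\sigma^2-M)g_k\big]\ge\sum_{k\le\ell}\min\{J-\lambda_k,J/\sigma^2\}.
\]
Theorem \ref{t1}(a) turns this into the lower bound on the value. Theorem \ref{t1}(b) attains it, with $\ell'$ the number of $k\le\ell$ such that $J-\lambda_k<J/\sigma^2$.
\end{IEEEproof}

\subsection*{D. Proofs of the corollaries}
\begin{IEEEproof}[Proof of Corollary \ref{c1}]
Let $\|g\|=1$ and $d_j=\|g-f_j\|$, and suppose $d_1+d_2<1$. The angle between $g$ and $f_j$ is at most $\arcsin d_j$. By convexity, $\arcsin d_1+\arcsin d_2\le\arcsin(d_1+d_2)$. Thus
\begin{equation}\label{angle}
\corr(f_1,f_2)\ge\sqrt{1-(d_1+d_2)^2}.
\end{equation}
It follows that $D_1\ge\sqrt{1-\rho^2}$, and equality is attained when $g$ is the leading canonical variate of one view. Now use $\Phi=D_1+o(1)$, Theorem \ref{t2}(b) and (\ref{angle}).
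\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{c2}]
Write $t=\sin\tau$ and $\rho=\cos\theta$ with $\tau,\theta\in[0,\pi/2)$. If a unit vector $g$ makes an angle $\varphi$ with the line through $U_j$, then
\[
\min_c\big(t|c|+\|g-cU_j\|\big)=\psi(\varphi):=\sin\min\{\varphi+\tau,\pi/2\}.
\]
The function $\psi$ is concave and nondecreasing, and the two angles sum to at least $\theta$. So the sum of these minima over $j$ is at least $\bar F=\psi(0)+\psi(\theta)$, with equality at $g=U_1$. If $t\le\rho$, then $\bar F=F$. Otherwise both are at least $t+\sqrt{1-t^2}>1$. We may therefore replace $F$ by $\bar F$ in the statement.

Apply Theorem \ref{t1}(b) with $g=U_1$, with $g=f_1$ a noise feature and $f_2=0$, and with $g=0$. This gives $\kappa\OPT\le\min\{\bar F,1,2/\sigma\}+o_P(1)$.

For a near-minimizer take $g$ as in (\ref{sandwich}). Write $g=g^0+g^1$, with $g^0$ in the span of $U_1,U_2$ and $g^1$ orthogonal to it. Write $\hat f_j=\chi_jU_j+\nu_j$ with $\nu_j\perp U_j$. Then $\nu_1,\nu_2$ are orthogonal to each other and to $U_1,U_2$, and $\|\hat a_j\|_1\ge\sqrt{s_0}|\chi_j|$. By the preceding minimization, (\ref{angle}) and homogeneity,
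\begin{equation}\label{parts}
\sum_j\big(t|\chi_j|+\|g^0-\chi_jU_j\|\big)\ge\bar F\|g^0\|,\qquad\sum_j\|g^1-\nu_j\|\ge\|g^1\| .
\end{equation}
With $\gamma=1-\|g\|^2$, Cauchy--Schwarz gives
\begin{align*}
L(g,\hat W)+o_P(1)&\ge\sum_j\Big(t|\chi_j|+\sqrt{\|g^0-\chi_jU_j\|^2+\|g^1-\nu_j\|^2+\gamma/\sigma^2}\Big)\\
&\ge\|g^0\|^2\bar F+\|g^1\|^2+2\gamma/\sigma .
\end{align*}
The three weights sum to one, which proves the value.

If $\bar F<\min\{1,2/\sigma\}$, then $\|g^0\|\to1$. The first line and (\ref{parts}) force $\nu_j\to0$, while $\|\hat f_j\|\ge1-\bar F-o_P(1)$. So $|\corr(\hat f_j,U_j)|\to1$.

If $\bar F>\min\{1,2/\sigma\}$, then $g^0\to0$. With the terms containing $\chi_j$ deleted, the first line is still at least $\min\{1,2/\sigma\}-o_P(1)$. Hence $\chi_j\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{c3}]
Split $L^2$ into the span of $U$, the span of the $V_j$, and their orthogonal complement. Each part is invariant under all $\Pi_j$. The top eigenvalues of $M$ on the three parts are $2$, $7/3$ and $1$. The eigenvector for $7/3$ is $V_1+V_2+V_3$, which identifies the MAX-VAR solution.

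On unit vectors in the first part, $\sum_j\dist(g,H_j)=1$. Adding the three two-view bounds from (\ref{angle}) shows that this sum is at least $\sqrt5/2$ on the second part and $3/2$ on the third. By Cauchy--Schwarz, any unit $g$ with $(\E gU)^2=\omega$ has
\[
\sum_j\dist(g,H_j)\ge\omega+(1-\omega)\sqrt5/2 .
\]
So $D_1=1$, and Theorem \ref{t2}(a) forces $\hat g\to\pm U$ and $\hat f_j-\Pi_j\hat g\to0$.
\end{IEEEproof}

\end{document}
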